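\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\hbeta}{{\hat\beta}}
\newcommand{\trans}{^{\top}}

\title{A Short Proof of the Sparsity Oracle Inequalities\\
for Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Lounici,
Pontil, Tsybakov and van de Geer on the multi-task Group Lasso. The theorem
bounds the prediction error, two estimation errors and the number of selected
variables. We obtain all four bounds from a single property of the estimator:
moving one group of coefficients toward its true value cannot lower the
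objective. The proof needs no subdifferentials, no Karush--Kuhn--Tucker
conditions and no quoted concentration inequality, and it applies the
restricted eigenvalue condition once. The tuning parameter and the confidence
level are the original ones, every constant is smaller, and the restricted
eigenvalue condition of order $2s$ is not required. The same property yields
the companion theorem on variable selection in a few more lines.
\end{abstract}

\section{Introduction}

We consider $T$ linear regression problems, or tasks,
\begin{equation}\label{eq:model}
y_t = X_t\beta_t^* + W_t, \qquad t=1,\dots,T.
\end{equation}
Here $X_t$ is a known deterministic $n\times M$ matrix, $\beta_t^*\in\R^M$ is
unknown, and $W_1,\dots,W_T$ are independent $N(0,\sigma^2I_{n\times n})$
vectors with $\sigma>0$. The number $M$ of variables may far exceed $n$, but
at most $s$ variables are relevant to any of the tasks.

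Lounici, Pontil, Tsybakov and van de Geer \cite[Theorem 3.1]{LPTG} proved that
the Group Lasso profits from this shared sparsity. Under a Restricted
Eigenvalue (RE) assumption, its prediction error is at most of order
$(\sigma^2s/n)(1+\log M/\sqrt T)$, so that the dimension $M$ stops mattering
when there are many tasks. Their theorem also bounds the estimation error in
two norms and the number of selected variables.

Our purpose is to simplify the proof. The usual argument exploits the
optimality of the estimator twice. A global ``basic inequality'' controls the
errors, and the Karush--Kuhn--Tucker (KKT) conditions control the number of
selected variables. We replace both by one elementary inequality for each
variable. The sum of these inequalities gives the three error bounds. Read one
at a time, they show that every wrongly selected variable carries a fixed
amount of error, which limits the number of such variables.

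Section~\ref{sec:2} defines the estimator and reviews earlier proofs.
Section~\ref{sec:3} proves the main theorem (Theorem~\ref{th:main}).
Section~\ref{sec:4} derives the result of \cite{LPTG} on variable selection
from the same inequality (Theorem~\ref{th:sup}). The only probabilistic step,
an application of Markov's inequality, is in the appendix.

\section{Method and related work}\label{sec:2}

Stacking the tasks turns \eqref{eq:model} into $y=X\beta^*+W$, where $X$ is
block diagonal with blocks $X_1,\dots,X_T$. The $j$-th \emph{group} of
$\beta\in\R^{MT}$ is $\beta^j=(\beta_{1j},\dots,\beta_{Tj})\trans$. We write
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner
product, and set
\[
\|\beta\|_{2,1}=\sum_{j=1}^M\|\beta^j\|,\qquad
\|\beta\|_{2,\infty}=\max_{1\le j\le M}\|\beta^j\|.
\]
Let $J(\beta)=\{j:\beta^j\ne0\}$ and $M(\beta)=|J(\beta)|$. For
$K\subseteq\{1,\dots,M\}$, the vector $\beta_K$ agrees with $\beta$ on the
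groups in $K$ and vanishes on those in the complement $K^c$.

The Group Lasso \cite{YL,AEP} with parameter $\lambda>0$ is any solution
$\hbeta$ of
\begin{equation}\label{eq:opt}
\min_{\beta\in\R^{MT}}\ \frac1{nT}\|X\beta-y\|^2+2\lambda\|\beta\|_{2,1}.
\end{equation}
Throughout, we use the abbreviations
\[
\Delta=\hbeta-\beta^*,\quad J=J(\beta^*),\quad
\Psi=\frac{X\trans X}{n},\quad \xi=\frac{X\trans W}{n},\quad
\rho=\frac{\lambda T}{2}.
\]
We denote by $\phi_{\max}$ the largest eigenvalue of $\Psi$, and by $\calA$
the event $\{\|\xi\|_{2,\infty}\le\rho\}$.

We now turn to earlier work. The proof in \cite{LPTG} extends the analysis of
the Lasso by Bickel, Ritov and Tsybakov \cite{BRT}, and the journal version
\cite{LPGT} keeps the same deterministic argument. Parts of that argument have
since been shortened. Bellec and Tsybakov \cite[Proposition 5]{BT}, following
\cite{KLT}, derive the prediction bound from a sharpened basic inequality for
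convex penalties. With a variant of the RE constant, they already obtain the
factor $9$ that appears below. Zhou \cite{Zhou} observed for the Lasso that
the RE assumption of order $s$ suffices for the Euclidean error if it is
applied to the $s$ largest coordinates of the error. We use this idea together
with the one-line estimate of Rudelson and Zhou \cite[Lemma 2.3]{RZ}. The
shortest route to the whole theorem that we can assemble from the literature
combines these arguments with a chi-square tail bound and with the separate
KKT argument of \cite{BRT,LPTG} for $M(\hbeta)$.

Our other ingredients also have precedents. The inequality of
Lemma~\ref{lem:group} can be deduced from the KKT conditions, and its sign
outside $J$ underlies the sign-restricted cones of Ye and Zhang \cite{YZ} and
Mitra and Zhang \cite{MZ}. Perturbing the whole estimator along a segment is a
standard way to derive a basic inequality, see \cite{vdG}. Counting only the
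wrongly selected variables is familiar from, for example, \cite{BC}. The
contribution of this note is the observation that the perturbation, made one
group at a time, supplies everything that the theorem needs from the
estimator.

\section{Sparsity oracle inequality}\label{sec:3}

Fix an integer $1\le s\le M$. The following condition, called RE($s$), is
Assumption 3.1 of \cite{LPTG}.

\begin{assumption}\label{ass:RE}
For some $\kappa=\kappa(s)>0$, the inequality
$\delta\trans\Psi\delta\ge\kappa^2\|\delta_K\|^2$ holds whenever
$\delta\in\R^{MT}$, $|K|\le s$ and
$\|\delta_{K^c}\|_{2,1}\le3\|\delta_K\|_{2,1}$.
\end{assumption}

The definition of $\hbeta$ is used only in the next lemma, which needs no
assumption on the design.

\begin{lemma}\label{lem:group}
On the event $\calA$, every solution of \eqref{eq:opt} satisfies
\begin{equation}\label{eq:group}
\langle(\Psi\Delta)^j,\Delta^j\rangle\le
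\begin{cases}
3\rho\|\Delta^j\| & \text{if } j\in J,\\
-\rho\|\Delta^j\| & \text{if } j\notin J.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Multiplied by $T/2$, the objective is
$\frac1{2n}\|X\beta-y\|^2+2\rho\|\beta\|_{2,1}$. Replace the single group
$\hbeta^j$ by $\hbeta^j-\varepsilon\Delta^j$, where $0<\varepsilon<1$. Since
$X\hbeta-y=X\Delta-W$, the quadratic term changes by
$-\varepsilon\langle(\Psi\Delta)^j-\xi^j,\Delta^j\rangle+O(\varepsilon^2)$.
If $j\in J$, the penalty rises by at most $2\rho\varepsilon\|\Delta^j\|$, by
the triangle inequality. If $j\notin J$, then $\Delta^j=\hbeta^j$ and the
penalty falls by exactly this amount. The total change is nonnegative.
Dividing it by $\varepsilon$ and letting $\varepsilon\to0$, we get
\[
\langle(\Psi\Delta)^j,\Delta^j\rangle
\le\langle\xi^j,\Delta^j\rangle\pm2\rho\|\Delta^j\|
\le(1\pm2)\rho\|\Delta^j\|,
\]
with the plus sign for $j\in J$ and the minus sign for $j\notin J$.
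\end{proof}

The main theorem follows.

\begin{theorem}\label{th:main}
In the model \eqref{eq:model}, let $M\ge2$ and $n,T\ge1$. Suppose that $\Psi$
has unit diagonal, that $M(\beta^*)\le s$, and that Assumption~\ref{ass:RE}
holds. For $A>8$, set
\begin{equation}\label{eq:lambda}
\lambda=\frac{2\sigma}{\sqrt{nT}}\left(1+\frac{A\log M}{\sqrt T}\right)^{1/2},
\qquad q=\min\left(8\log M,\ \frac{A\sqrt T}{8}\right).
\end{equation}
Then $\Pr(\calA)\ge1-M^{1-q}$, and on $\calA$ every solution $\hbeta$ of
\eqref{eq:opt} satisfies
\begin{align}
\frac1{nT}\|X(\hbeta-\beta^*)\|^2
&\le\frac{9\sigma^2}{\kappa^2}\,\frac sn\left(1+\frac{A\log M}{\sqrt T}\right),
\label{eq:t1}\\
\frac1{\sqrt T}\|\hbeta-\beta^*\|_{2,1}
&\le\frac{12\sigma}{\kappa^2}\,\frac s{\sqrt n}\sqrt{1+\frac{A\log M}{\sqrt T}},
\label{eq:t2}\\
\frac1{\sqrt T}\|\hbeta-\beta^*\|
&\le\frac{6\sigma}{\kappa^2}\sqrt{\frac sn}\sqrt{1+\frac{A\log M}{\sqrt T}},
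\label{eq:t3}\\
M(\hbeta)&\le\frac{10\phi_{\max}}{\kappa^2}\,s.
\label{eq:t4}
\end{align}
\end{theorem}

\begin{proof}
The bound on $\Pr(\calA)$ is Lemma~\ref{lem:noise}, so we work on $\calA$. Let
$S$ index $s$ groups of $\Delta$ with the largest norms, and put
$u=\|\Delta_S\|$. Summing \eqref{eq:group} over $j$ gives
\begin{equation}\label{eq:sum}
0\le\frac{\Delta\trans\Psi\Delta}{\rho}
\le3\|\Delta_J\|_{2,1}-\|\Delta_{J^c}\|_{2,1}
\le3\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1},
\end{equation}
where the last step uses $|J|\le s$ and the choice of $S$. Hence
$\|\Delta_{S^c}\|_{2,1}\le3\|\Delta_S\|_{2,1}\le3\sqrt s\,u$, and
Assumption~\ref{ass:RE} applies with $K=S$:
\[
\kappa^2u^2\le\Delta\trans\Psi\Delta\le3\rho\sqrt s\,u,
\qquad\text{so that}\qquad u\le\frac{3\rho\sqrt s}{\kappa^2}.
\]
All three errors are controlled by $u$. Indeed, each group outside $S$ has
norm at most $u/\sqrt s$, and therefore
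\[
\Delta\trans\Psi\Delta\le3\rho\sqrt s\,u,\qquad
\|\Delta\|_{2,1}\le4\sqrt s\,u,\qquad
\|\Delta\|^2\le u^2+\frac u{\sqrt s}\|\Delta_{S^c}\|_{2,1}\le4u^2.
\]
Inserting the bound on $u$ and the value
$\rho^2=(\sigma^2T/n)(1+A\log M/\sqrt T)$ gives
\eqref{eq:t1}--\eqref{eq:t3}.

If $j\in J(\hbeta)\setminus J$, then $\Delta^j\ne0$, so the second case of
\eqref{eq:group} and the Cauchy--Schwarz inequality force
$\|(\Psi\Delta)^j\|\ge\rho$. Consequently,
\[
M(\hbeta)\le s+\frac{\|\Psi\Delta\|^2}{\rho^2}
\le s+\frac{\phi_{\max}\,\Delta\trans\Psi\Delta}{\rho^2}
\le s+\frac{9\phi_{\max}}{\kappa^2}\,s.
\]
This proves \eqref{eq:t4}, because $\kappa^2\le\phi_{\max}$, as one sees by
taking for $\delta$ a coordinate vector.
\end{proof}

Three comments relate this to the original theorem and its proofs.

\begin{enumerate}
\item \emph{The theorem of \cite{LPTG} is recovered in full.} It has the same
$\lambda$, $A$ and $q$, with the constants $64$, $32$, $8\sqrt{10}$, $64$ in
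place of $9$, $12$, $6$, $10$. Its Euclidean bound assumes RE($2s$) in
addition and is stated with $\kappa(2s)$. Now RE($2s$) implies RE($s$) with
$\kappa=\kappa(2s)$, and $\calA$ does not depend on $\kappa$. So that bound
follows from \eqref{eq:t3}, on the same event.

\item \emph{One optimality argument does the work of two.} Both the original
proof and the shorter route described in Section~\ref{sec:2} need a basic
inequality, and then the subdifferential of the mixed norm and the KKT
conditions. Lemma~\ref{lem:group} replaces all of these. Passing to $S$ before
using the RE assumption also removes the second round of estimates that
\cite{LPTG,LPGT} devote to the Euclidean error.

\item \emph{The proof uses strictly less information about the estimator.} It
applies to any vector whose error satisfies \eqref{eq:group}, whether or not
that vector solves \eqref{eq:opt}. For instance, a nonzero $\beta^*$ is itself
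such a vector. It violates the intermediate bound
$M(\hbeta)\le\phi_{\max}\Delta\trans\Psi\Delta/\rho^2$, for which \cite{LPTG}
use the KKT equations on every selected group. We avoid that bound by
conceding the at most $s$ groups in $J$.
\end{enumerate}

\section{Coordinate-wise bounds and variable selection}\label{sec:4}

Lemma~\ref{lem:group} also controls each group separately under the coherence
condition of \cite{Lounici,LPTG}. Let $\Psi_{tj,tk}$ be the $(j,k)$ entry of
$X_t\trans X_t/n$.

\begin{assumption}\label{ass:coh}
The matrix $\Psi$ has unit diagonal and, for some $\alpha>1$, satisfies
$|\Psi_{tj,tk}|\le1/(7\alpha s)$ for all $t$ and all $j\ne k$.
\end{assumption}

\begin{theorem}\label{th:sup}
In the model \eqref{eq:model}, let $M\ge2$ and $M(\beta^*)\le s$, and let
Assumption~\ref{ass:coh} hold. Take $\lambda$ and $q$ from \eqref{eq:lambda}
with $A>8$, and let
\[
c\ge\left(3+\frac{12}{7\alpha-4}\right)\sigma,\qquad
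\tau=\frac c{\sqrt n}\sqrt{1+\frac{A\log M}{\sqrt T}}.
\]
On $\calA$, and hence with probability at least $1-M^{1-q}$, every solution of
\eqref{eq:opt} satisfies $\|\hbeta-\beta^*\|_{2,\infty}\le\tau\sqrt T$. If
moreover $\|(\beta^*)^j\|>2\tau\sqrt T$ for all $j\in J(\beta^*)$, then on the
same event
\[
\{j:\|\hbeta^j\|>\tau\sqrt T\}=J(\beta^*).
\]
\end{theorem}

\begin{proof}
Choose $j$ so that $m=\|\Delta^j\|$ is maximal. Inequality \eqref{eq:sum},
which did not use Assumption~\ref{ass:RE}, gives $\|\Delta\|_{2,1}\le4sm$. By
\eqref{eq:group} and the Cauchy--Schwarz inequality in $t$,
\begin{align*}
3\rho m\ge\langle(\Psi\Delta)^j,\Delta^j\rangle
&=m^2+\sum_{k\ne j}\sum_{t=1}^T\Psi_{tj,tk}\Delta_{tj}\Delta_{tk}\\
&\ge m^2-\frac{m\|\Delta\|_{2,1}}{7\alpha s}
\ge\left(1-\frac4{7\alpha}\right)m^2.
\end{align*}
Thus $m\le21\alpha\rho/(7\alpha-4)\le c\rho/\sigma=\tau\sqrt T$. It follows
that $\|\hbeta^j\|\le\tau\sqrt T$ for all $j\notin J$. Under the additional
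hypothesis, it also follows that $\|\hbeta^j\|>\tau\sqrt T$ for all $j\in J$.
\end{proof}

The admissible choice $c=\bigl(3+\frac{32}{7(\alpha-1)}\bigr)\sigma$ gives
Theorem 4.1 of \cite{LPTG}. The proof there first deduces RE($s$) from
coherence and then invokes the bound in the $(2,1)$-norm. Absorbing that norm
directly, in the spirit of the cone invertibility approach of \cite{YZ}, makes
both steps unnecessary.

\appendix
\section{Auxiliary result}

The next lemma is the classical exponential moment bound for a chi-square
variable (compare \cite{LM}). One choice of the exponent covers both terms of
the minimum that defines $q$.

\begin{lemma}\label{lem:noise}
In the model \eqref{eq:model} with $M\ge2$, suppose that $\Psi$ has unit
diagonal, and take $\lambda$ and $q$ from \eqref{eq:lambda} with $A>8$. Then
$\Pr(\calA^c)\le M^{1-q}$.
\end{lemma}

\begin{proof}
The $T$ entries of $\xi^j$ are independent $N(0,\sigma^2/n)$ variables. So
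$Z=n\|\xi^j\|^2/\sigma^2$ satisfies $\E e^{vZ/2}=(1-v)^{-T/2}$ for $v<1$. Put
$x=A\sqrt T\log M$ and $v=4q/(A\sqrt T)$. Then $v\le1/2$ because
$q\le A\sqrt T/8$, and $vT\le32x/A^2\le x/2$ because $q\le8\log M$. The power
series of the logarithm gives
$-\log(1-v)\le v+\frac{v^2}{2(1-v)}\le v+v^2$. By Markov's inequality,
\begin{align*}
\Pr(\|\xi^j\|>\rho)=\Pr(Z>T+x)&\le(1-v)^{-T/2}e^{-v(T+x)/2}\\
&\le e^{v(vT-x)/2}\le e^{-vx/4}=M^{-q}.
\end{align*}
A union bound over the $M$ groups finishes the proof.
\end{proof}

\end{document}
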